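# The global solution path of the sparse meta-Gaussian information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the globally optimal solutions of the sparse meta-Gaussian information bottleneck at every compression rate. With probability one they form a piecewise analytic path, which starts with one feature, ends with all features, and may jump in between. In particular, the published two-feature description of its beginning fails with positive probability. We prove that the first transition nevertheless occurs less than one bit before an explicit rate, in every dimension. This constant is optimal, and deciding whether the transition occurs early is NP-hard.

## 1. Introduction

Feature selection methods are often studied through their solution paths, which record the selected variables as a constraint is relaxed. In the information bottleneck (IB) method (Tishby et al., 1999), the constraint limits the information that a compression $T$ retains about the data $X$, and the objective is the information retained about a relevance variable $Y$. Gaussian IB has an analytical solution (Chechik et al., 2005), which extends to Gaussian copulas (Rey & Roth, 2012). Rey, Fuchs & Roth (2014) obtained a feature selection method by requiring the projection to be diagonal. Their Theorem 3.1 asserts that, with probability one, the global optimum first follows a coordinate axis and then a line in a plane containing that axis. It leaves the rest of the path open.

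The same objective arises in network compression. For conditionally independent features, Zhou & Yu (2014) compute stationary points and derive a high-resolution approximation. For IB on finite alphabets, Agmon (2023) studies continuous and discontinuous transitions, and Bruno & Vaccaro (2026) prove NP-hardness. Exponentially long paths are known for the Lasso (Mairal & Yu, 2012). To our knowledge, the global sparse IB path has not been described beyond its first two features.

In this paper we correct the theorem of Rey et al. (2014) and extend it to all rates. A correction is needed because the optimum can jump away from the first axis before any second feature meets the first-order condition for entry. Our main tool is a dimension-free determinant inequality which limits how early this can happen. We also prove generic uniqueness along the whole path, bound its number of pieces, and determine its behaviour above an explicit rate.

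## 2. Information Bottleneck (IB)

**Meta-Gaussian IB.** For data with a Gaussian copula, IB is applied to the underlying Gaussian variables. We therefore let $X\in\mathbb R^p$, $p\ge2$, and $Y\in\mathbb R^q$, $q\geq 1$, be jointly Gaussian with correlation matrix $\Sigma\succ0$. Write $P=\operatorname{Cov}(X)$ and $Q=\operatorname{Cov}(X|Y)$, so that $0\prec Q\preceq P$, and set
$$\Psi=P^{-1},\qquad \Phi=Q^{-1},\qquad M=\Phi-\Psi\succeq0 .$$
"With probability one" refers to any distribution of $\Sigma$ having a density. Determinants are denoted by $|\cdot|$ and Euclidean or spectral norms by $\|\cdot\|$.

**Sparse compression.** For $a\in\mathbb R^p_+$ let $A=\operatorname{diag}(a)$ and $T=A^{1/2}X+\xi$, with independent $\xi\sim\mathcal N(0,I)$. Feature $i$ is *active* if $a_i>0$. Put
$$F(a)=|I+QA|,\quad G(a)=|I+PA|,\quad f=\log F,\quad g=\log G,\quad J=g-f .$$
Then $g=2I(X;T)$ and $J=2I(T;Y)$. The problem of Rey et al. (2014) is
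$$\min_{a\in\mathbb R^p_+}f(a)\quad\text{s.t.}\quad g(a)\ge\kappa. \tag{1}$$
We denote its set of global minimisers by $S(\kappa)$ and write $\tau=e^\kappa-1$. The coefficients of the multi-affine polynomials $F,G$ are the principal minors of $Q,P$, which are positive. Hence $S(\kappa)$ is non-empty, and its points satisfy $g(a)=\kappa$ and $\sum_i a_i\le\tau$.

**Optimality conditions.** Assume $P\ne Q$ and $\kappa>0$. With $C=(\Psi+A)^{-1}$ and $D=(\Phi+A)^{-1}$ we have $\partial_ig=C_{ii}$ and $\partial_if=D_{ii}$. Three properties follow.

- **(P1)** Since $C-D\succeq0$ is non-zero, $\nabla J$ is non-negative and non-zero. So $J^*(\kappa)=\max\{J(a):g(a)\le\kappa\}$ is strictly increasing, and its set of maximisers is $S(\kappa)$.
- **(P2)** At a minimiser the active constraints have independent gradients. Hence there is $\lambda\in(0,1)$ with $D_{ii}\ge\lambda C_{ii}$ for all $i$, with equality for active $i$. We call $i$ *tight* if equality holds. Equivalently, $\partial_ig=\beta\,\partial_iJ$ with $\beta=1/(1-\lambda)$.
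- **(P3)** If $\kappa_n\to\kappa$, every limit $a$ of points of $S(\kappa_n)$ lies in $S(\kappa)$, because $b+\epsilon\mathbf 1$ is eventually feasible whenever $g(b)\ge\kappa$ and $\epsilon>0$. Since $\lambda=\min_iD_{ii}/C_{ii}$, the support of any minimiser close to $a$ contains that of $a$ and consists of indices tight at $a$.

## 3. Sparse IB

We use two conditions, the first up to relabelling:
$$\text{(A)}\quad Q_{11}<Q_{jj}\ \text{ for all } j\ge2,\qquad\qquad \text{(B)}\quad M_{ii}>0\ \text{ for all } i.$$
Under (A), let $r=Q_{11}$ and define, for $j\ge2$,
$$w_j=1-P_{1j}^2,\qquad \sigma_j=Q_{jj}-r,\qquad \gamma_j=rw_j-(rQ_{jj}-Q_{1j}^2),\qquad \tau_j=\sigma_j/\gamma_j .$$
Here $\gamma_j/r=\operatorname{Var}(X_j|X_1)-\operatorname{Var}(X_j|X_1,Y)\ge0$, so $\tau_j\in(0,\infty]$. Set $\bar\tau=\min_j\tau_j$ and $\bar\kappa=\log(1+\bar\tau)$. Under (B), set
$$\kappa_\infty=p\log\Big(1+\frac{2\|\Phi\|\operatorname{tr}M}{\min_iM_{ii}}\Big).$$
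A value $\kappa>0$ is *critical* if it has no neighbourhood on which $S$ is single-valued and analytic with constant support.

**Theorem 3.1.** *The solutions of (1) have the following properties.*

1. *Under (A), there is $\kappa_1^c\in(0,\infty]$ such that $S(\kappa)=\{\tau e_1\}$ for $\kappa<\kappa_1^c$, and every minimiser has at least two active features for $\kappa>\kappa_1^c$. It satisfies*
$$\bar\tau/4\ \le\ e^{\kappa_1^c}-1\ \le\ \bar\tau. \tag{2}$$
*If $\kappa_1^c<\bar\kappa$, the path jumps at $\kappa_1^c$, and for $\kappa\in(\kappa_1^c,\bar\kappa]$ every minimiser has at least two active features other than feature 1.*

2. *Under (B), for $\kappa\ge\kappa_\infty$ the minimiser is unique, analytic in $\kappa$, and has all features active. As $\kappa\to\infty$ its multiplier $\beta$ tends to infinity, and*
$$a_i^*=\beta M_{ii}-\Phi_{ii}-\sum_{j\ne i}\frac{\Phi_{ij}^2-\Psi_{ij}^2}{M_{jj}}+O(1/\beta). \tag{3}$$

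3. *With probability one, (A) and (B) hold and there are only $N\le p^{O(p)}$ critical values $\kappa_1^c<\dots<\kappa_N^c\le\kappa_\infty$. At each critical value where the minimiser is unique, the path is continuous and the supports on its two sides differ by at most one feature.*

4. *With probability one, if $\kappa_1^c=\bar\kappa$, then a unique $j$ has $\tau_j=\bar\tau$. On $(\kappa_1^c,\kappa_2^c)$, where $\kappa_2^c=\infty$ if $N=1$, the support is then $\{1,j\}$ and*
$$a_j^*=\frac1{w_j}\left(\sqrt{\frac{1+w_j\tau}{1+w_j\tau_j}}-1\right),\qquad a_1^*=\tau_j+(1+w_j\tau_j)a_j^*. \tag{4}$$

Part 4 gives the path asserted by Rey et al. (2014), now with the condition under which it is valid. For finite $\bar\kappa$, (2) implies $\bar\kappa-\log4<\kappa_1^c\le\bar\kappa$. Since $I(X;T)=\kappa/2$, this locates the first transition to within one bit using only $2\times2$ minors. The proof rests on four lemmas.

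Under (A), define the *excess*
$$E(a)=F(a)-rG(a)-(1-r).$$
If $g(a)=\kappa$, then $E(a)=F(a)-F(\tau e_1)$. The first lemma is Lemma 3.2 of Rey et al. (2014) in our notation.

**Lemma 3.1** (Coordinate planes)**.** *Assume (A) and restrict (1) to vectors supported in $\{1,j\}$. The unique minimiser is $\tau e_1$ if $\tau\le\tau_j$, and is given by (4) otherwise.*

*Proof.* In this plane $E=a_j(\sigma_j-\gamma_ja_1)$. The constraint gives $a_j=(\tau-a_1)/(1+w_ja_1)$ with $0\le a_1\le\tau$. If $\tau\le\tau_j$, then $E>0$ unless $a_1=\tau$. Otherwise put $u=1+w_ja_1$. Up to an additive constant and a positive factor, $E$ equals $u+(1+w_j\tau)(1+w_j\tau_j)/u$. Minimising over $u$ gives (4). □

The next lemma compares the axis with every point of the orthant.

**Lemma 3.2** (Determinant inequality)**.** *Assume (A). Let $a=(a_1,b)\in\mathbb R_+^p$ satisfy $b\ne0$ and $E(a)\le0$. Then*
$$\sum_{j\ge2}a_j\sigma_j<4\,(G(a)-1)\sum_{j\ge2}a_j\gamma_j, \tag{5}$$
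*and $E(\cdot,b)$ is strictly decreasing.*

*Proof.* We first eliminate feature 1. Let $B=\operatorname{diag}(b)$, and let the subscript $*$ denote the indices $2,\dots,p$. Define
$$\alpha=B^{1/2}P_{*1},\qquad \zeta=B^{1/2}Q_{*1}/r,\qquad \delta=\alpha-\zeta,\qquad m=1/r-1>0,$$
$$U=B^{1/2}P_{**}B^{1/2}-\alpha\alpha^T,\qquad V=B^{1/2}Q_{**}B^{1/2}-r\zeta\zeta^T,\qquad \Delta=U-V .$$
Since $Q\succ0$ and $b\neq0$, the matrix $V$ is positive semidefinite and non-zero. Taking the Schur complement of the first entry of $P-Q\succeq0$ yields
$$\Delta\succeq\frac{(\alpha-r\zeta)(\alpha-r\zeta)^T}{1-r}-\alpha\alpha^T+r\zeta\zeta^T=\frac{\delta\delta^T}{m}. \tag{6}$$
The two sums in (5), divided by $r$, are
$$d:=\sum_{j\ge2}\frac{a_j\gamma_j}{r}=\operatorname{tr}\Delta,\qquad s:=\sum_{j\ge2}\frac{a_j\sigma_j}{r}=m\operatorname{tr}V-d-2\alpha^T\delta+\|\delta\|^2. \tag{7}$$

Let $x=1+a_1$, $\varphi=|I+V|>1$, $W=\varphi(I+V)^{-1}$ and $\theta=1-1/\varphi$. Diagonalising $V$ shows that $I\preceq W\preceq\varphi I$, hence $0\preceq W-I\preceq\theta W$. Block elimination gives $F(a)/r=\varphi(x+m)+\zeta^TW\zeta$ and
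$$t:=G(a)=x\,|I+U+\alpha\alpha^T/x|\ \ge\ x\,|I+V+\alpha\alpha^T/x|=\varphi x+\alpha^TW\alpha=:t_0 .$$
Therefore
$$E(a)/r=m(\varphi-1)-(t-t_0)-2\alpha^TW\delta+\delta^TW\delta. \tag{8}$$

We next bound these terms using the scalars
$$y=\sqrt{(t-1)d},\qquad z=\sqrt{m\varphi},\qquad h=\alpha^TW\delta/z .$$
We have $\alpha^TW\alpha\le t-\varphi$, and (6) gives $\delta^TW\delta\le z^2d$. By the Cauchy–Schwarz inequality,
$$h^2\le(t-\varphi)d,\qquad \alpha^T(W-I)\delta\le\theta yz. \tag{9}$$
Concavity of the log-determinant and the Sherman–Morrison formula give
$$t-t_0\le t\log\frac t{t_0}\le t\operatorname{tr}\big[\Delta(I+V+\alpha\alpha^T/x)^{-1}\big]=\frac{t\operatorname{tr}(\Delta W)}\varphi-\frac t{t_0}\,\frac{\alpha^TW\Delta W\alpha}\varphi .$$
Using $W\preceq\varphi I$, $t\ge t_0$ and (6), we obtain
$$t-t_0\le td-h^2. \tag{10}$$

Now use $E(a)\le0$. As $m(\varphi-1)=\theta z^2$, (8) and (10) imply $\theta z^2-2hz\le td-h^2$. With (9),
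$$(\theta z-h)^2\le\theta td+(1-\theta)h^2\le\Big(\theta t+\frac{t-\varphi}\varphi\Big)d=y^2,$$
so $\theta z\le y+h$. Subtracting (8) from $s$ and using $\varphi\ge1+\operatorname{tr}V$,
$$\begin{aligned}
s\le s-E(a)/r&=m(1+\operatorname{tr}V-\varphi)+(t-t_0)-d+2\alpha^T(W-I)\delta-\delta^T(W-I)\delta\\
&\le y^2-h^2+2y(y+h)\ =\ 4y^2-(y-h)^2 .
\end{aligned}$$
If $d=0$, then $y=h=0$, contradicting $s>0$. So $d>0$, and (9) gives $|h|<y$. Thus $s<4y^2$, which is (5). Finally, $E(\cdot,b)$ is affine with slope $r(|I+V|-|I+U|)$, which is negative because $\Delta\ne0$. □

**Lemma 3.3** (High rates)**.** *Part 2 of Theorem 3.1 holds.*

*Proof.* Let
$$L(a)=\log|\Phi+A|-\log|\Psi+A|=\log|I+M^{1/2}CM^{1/2}|.$$
This differs from $-J$ by a constant, so by (P1) we may minimise $L$ over $\{g\le\kappa\}$.

For $s=e^{\kappa/p}-1$, the point $s\mathbf 1$ is feasible by Hadamard's inequality, and $L(s\mathbf 1)\le\operatorname{tr}(MC)<\operatorname{tr}M/s$. At any $a$, Cauchy–Schwarz gives $C\succeq e_ie_i^T/(\Psi_{ii}+a_i)$, hence
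$$L(a)\ge\log\Big(1+\frac{M_{ii}}{\Psi_{ii}+a_i}\Big)\ge\frac{M_{ii}}{\Phi_{ii}+a_i}.$$
Every minimiser therefore satisfies
$$a_i>sM_{ii}/\operatorname{tr}M-\Phi_{ii}. \tag{11}$$
For $\kappa\ge\kappa_\infty$, all minimisers thus lie in $\mathcal R=\{a:\min_ia_i>\|\Phi\|\}$.

As in geometric programming, use the coordinates $\log a_i$. In them $\mathcal R$ is convex, and so is $g$, being the logarithm of a sum of exponentials. Put $K=A^{1/2}CA^{1/2}$ and $K'=A^{1/2}DA^{1/2}$. With $\circ$ denoting the entrywise product, the Hessian of $L$ is
$$(I\circ K'-K'\circ K')-(I\circ K-K\circ K)=(K-K')\circ(K+K'-I).$$
On $\mathcal R$ we have $K\succeq K'\succ I/2$. By the Schur product theorem, the Hessian at each point of $\mathcal R$ dominates a positive multiple of $I\circ(K-K')$. So $L$ is convex on $\mathcal R$. Its Hessian is positive definite at a minimiser, where $(K-K')_{ii}=a_iC_{ii}/\beta>0$. This proves uniqueness, and continuity follows from (P3). The system $\nabla g+\beta\nabla L=0$, $g=\kappa$ then has a non-singular Jacobian, so the implicit function theorem gives analyticity.

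For (3), write $1/D_{ii}=a_i+\phi_i$ and $1/C_{ii}=a_i+\psi_i$, where
$$\phi_i=\Phi_{ii}-\Phi_{i,-i}\big[(\Phi+A)_{-i,-i}\big]^{-1}\Phi_{-i,i}$$
and $\psi_i$ is defined likewise from $\Psi$. Tightness reads $a_i=\beta(\phi_i-\psi_i)-\phi_i$. By (11) all $a_j\to\infty$, so $\phi_i-\psi_i\to M_{ii}$, $\beta\to\infty$ and $a_i/\beta\to M_{ii}$. Hence
$$\phi_i=\Phi_{ii}-\sum_{j\ne i}\Phi_{ij}^2/a_j+O(\beta^{-2}),$$
and similarly for $\psi_i$. Substituting once gives $a_i=\beta M_{ii}+O(1)$, and substituting again gives (3). □

**Lemma 3.4** (General position)**.** *With probability one, (A) and (B) hold and:*

1. *$S(\kappa)$ is a single point for all but finitely many $\kappa$;*
2. *for every $\kappa>0$, each minimiser has at most one inactive tight index;*
3. *if $\bar\tau<\infty$ and $\bar\tau e_1\in S(\bar\kappa)$, then $S(\bar\kappa)=\{\bar\tau e_1\}$.*

*Proof.* The rational functions $Q_{ii}-Q_{jj}$ and $M_{ii}$ of $\Sigma$ do not vanish identically: take $P=I$ and $Q=I-\rho\rho^T$, where $\rho$ has small, distinct, positive entries. This gives (A) and (B).

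The remaining properties are invariant under rescaling the variables, so we may let $\Sigma$ range over covariance matrices, computing $\tau_j$ after normalisation. The exceptional sets are semialgebraic by the Tarski–Seidenberg theorem, hence measurable. Fix $\Sigma^0\succ0$ with $P\neq Q$, and add $v\in(0,\infty)^p$ to the variances of $X$. Countably many such orthants cover each slice in which only these variances vary. By Fubini's theorem it suffices to treat almost every $v$.

This operation adds $\operatorname{diag}(v)$ to both $P$ and $Q$. In the coordinates $u_i=a_i/(1+v_ia_i)\in[0,1/v_i)$, factoring out $I+\operatorname{diag}(v)A$ gives
$$J^v(a)=J^0(u),\qquad g^v(a)=g^0(u)-\sum_i\log(1-v_iu_i). \tag{12}$$

For the first statement we use the exchange argument of monotone comparative statics (Topkis, 1978). By (P1), each point of $S(\kappa)$ minimises $g^v$ on $\{J^v=y\}$, where $y=J^*(\kappa)$. Fix $y$ and all entries of $v$ except $v_i$. Let $u,u'$ minimise $g$ on this level set for values $v_i<v_i'$ respectively. If $u_i<u_i'$, both points are admissible in both problems. Adding the two optimality inequalities then contradicts the strict increase of $s\mapsto\log[(1-v_is)/(1-v_i's)]$.

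Hence $u_i\ge u_i'$. The intervals spanned by the optimal values of $u_i$ therefore have disjoint interiors for different $v_i$, and only countably many are non-degenerate. By Fubini's theorem, for almost every $v$ the set of $e^y$ with several minimisers is null. Being semialgebraic, it is finite. The statement follows because $J^*$ is injective.

For the second statement, (P2) and (12) show that a tight index satisfies
$$v_i=\frac{\omega_i}{1+u_i\omega_i},\qquad \omega_i=\beta\,\partial_iJ^0(u)-\partial_ig^0(u)>0 .$$
Suppose the support is $\mathcal I$ and two indices $j,k\notin\mathcal I$ are tight. Then $(v_{\mathcal I},v_j,v_k)$ lies in the image of a fixed smooth map of $(u_{\mathcal I},\beta)$. Its domain has smaller dimension than its target, so the image is null.

If the third statement fails, choose $j$ with $\tau_j=\bar\tau$. By Lemma 3.1 there is $k\notin\{1,j\}$ such that, at $\kappa=\log(1+\tau_j)$, both the axis point and a point with $u_k>0$ are optimal. Now decrease $v_k$. Neither $\tau_j$ nor the values of $g,J$ on the axis change. By (12), the second point keeps its value of $J$ at a strictly smaller $g$, so by (P1) the axis point is no longer optimal. For each triple of indices, the coincidence thus occurs for at most one $v_k$ when the other entries are fixed. □

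*Proof of Theorem 3.1.* For part 1, define
$$\kappa_1^c=\inf\{g(a):a=(a_1,b),\ b\ne0,\ E(a)\le0\}.$$
Below this value $\tau e_1$ is the unique minimiser. For $\kappa>\kappa_1^c$, take a point of this set with $g(a)<\kappa$ and increase $a_1$ until $g=\kappa$. By Lemma 3.2 the result has $E<0$, whereas $E\ge0$ on every axis. The upper bound in (2) follows from Lemma 3.1. The lower bound follows from (5) and $\sigma_j\ge\bar\tau\gamma_j$; if $\bar\tau=\infty$, (5) shows that the set is empty.

At $\tau e_1$, an index $j\geq2$ is tight exactly when $\partial_jE=\sigma_j-\gamma_j\tau=0$. If $\kappa_1^c<\bar\kappa$, no such index is tight at the axis point of rate $\kappa_1^c$. By (P3), minimisers near that point lie on the axis, so the path must jump. Lemma 3.1 excludes all planes $\{1,j\}$ on $(\kappa_1^c,\bar\kappa]$, and the other axes are excluded already. This proves part 1. Part 2 is Lemma 3.3.

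For part 3 we use effective quantifier elimination (Basu et al., 2006, Chapter 14): if a set is defined by $s$ polynomials of degree at most $d$ in $k$ variables, its projection to a fixed number of coordinates is defined by $(sd)^{O(k)}$ polynomials of degree $d^{O(k)}$. Apply this to obtain $\{(G(a),F(a),a_i):a\ge0\}\subset\mathbb R^3$. A bounded number of further projections and Boolean operations, in bounded dimension, gives
$$\Gamma_i=\{(e^\kappa,a_i):\kappa\geq0,\ a\in S(\kappa)\}.$$
So the sets $\Gamma_i$ are defined by $p^{O(p)}$ non-zero polynomials in two variables $(t,x)$, of degree $p^{O(p)}$.

Let $H$ be the square-free part of $x$ times their product. Its leading coefficient and discriminant in $x$ have $p^{O(p)}$ real zeros. On each complementary interval, the real roots of $H(t,\cdot)$ are disjoint analytic functions, and $\Gamma_i$ is a union of their graphs and of the bands they delimit. By Lemma 3.4(1), for $t>1$ it is a single graph, which is identically zero or nowhere zero. This bounds $N$. Parts 1 and 2 locate the first and last critical values. The assertion about unique minimisers follows from (P3) and Lemma 3.4(2).

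For part 4, note that $\bar\kappa=\kappa_1^c\le\kappa_\infty$ is finite. By (P3) and Lemma 3.4(3), $S(\bar\kappa)=\{\bar\tau e_1\}$. By Lemma 3.4(2), exactly one $j$ has $\tau_j=\bar\tau$. By (P3) and part 1, the support just above $\bar\kappa$ is $\{1,j\}$. It remains so until $\kappa_2^c$, and Lemma 3.1 gives (4). □

## 4. Examples

**A jump with three features.** Let $q=1$, and take
$$P=\begin{pmatrix}1&0.7&0.7\\0.7&1&0\\0.7&0&1\end{pmatrix},\qquad \rho=\operatorname{Cov}(X,Y)=\begin{pmatrix}0.5\\0.4\\0.4\end{pmatrix},\qquad Q=P-\rho\rho^T .$$
Here $P\succ0$ and $\rho^TP^{-1}\rho=1/2$, so $\Sigma\succ0$. For $j=2,3$ we find $\sigma_j=0.09$ and $\gamma_j=0.0025$, so $\bar\kappa=\log37$. However,
$$G(0,3,3)=G(15,0,0)=16,\qquad F(0,3,3)=12.16<12.25=F(15,0,0).$$
Hence $\kappa_1^c<\log16<\bar\kappa$, and these inequalities persist under small changes of $\Sigma$. By Theorem 3.1(1), the path does not continue in a plane containing the first axis. Theorem 3.1 of Rey et al. (2014) therefore fails on an open set. Its proof excludes two features becoming tight at the same point of the axis, but does not compare that point with distant ones.

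The following result shows how far this behaviour can go.

**Theorem 4.1.**

1. *For all $p\ge3$, $q\ge1$ and $\epsilon>0$, there is a non-empty open set of $\Sigma$ on which (A) holds and $e^{\kappa_1^c}-1<(1/4+\epsilon)\bar\tau$.*
2. *Deciding whether $\kappa_1^c<\bar\kappa$ is NP-hard for rational $\Sigma$ satisfying (A), even when $q=1$.*
3. *For $p=2n$ and $q=1$, the path has at least $2^{n-1}-1$ jumps for almost every $\Sigma$ in some non-empty open set.*

**Almost equally relevant features.** Let $R\succ0$ be a correlation matrix indexed by $2,\dots,p$, and let $0<c<1$. Define $\tilde R$ by $\tilde R_{11}=1$, $\tilde R_{1j}=c$ and $\tilde R_{jk}=c^2+(1-c^2)R_{jk}$. Take $q=1$ and
$$P=\tfrac34\tilde R+\tfrac14\mathbf 1\mathbf 1^T,\qquad \rho=\tfrac12\mathbf 1+\eta e_1,\qquad 0<\eta\le\frac{(1-c^2)\lambda_{\min}(R)}{12p^2}. \tag{13}$$
Since $x^T\tilde Rx=(x_1+c\mathbf 1^Tx_*)^2+(1-c^2)x_*^TRx_*$, we have $\lambda_{\min}(\tilde R)\ge(1-c^2)\lambda_{\min}(R)/(4p)$. Also $\|Q-\frac34\tilde R\|\le2\eta\sqrt p$. Thus $\Sigma\succ0$, and (A) holds. For probability vectors $\pi$ put
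$$\Omega_\pi=\sum_{2\le j<k}\pi_j\pi_k(1-R_{jk})^2,\qquad \Omega(R)=\max_\pi\Omega_\pi,\qquad \Lambda=(1+c)^2\Omega(R)\le8 .$$

**Lemma 4.1** (Criterion for a jump)**.** *For $c$ bounded away from 1 there is a constant $c_0$, independent of $p$ and $R$, with the following property for $\eta\le1/c_0$. If $\Lambda\ge1$, then $e^{\kappa_1^c}-1\le(1+c_0\eta)\bar\tau/\Lambda$. If $\Lambda\le1-c_0\eta$, then $\kappa_1^c=\bar\kappa$.*

*Proof.* For $\mathcal I\neq\emptyset$, the coefficient of $\prod_{i\in\mathcal I}a_i$ in $E$ is $|Q_{\mathcal I}|-r|P_{\mathcal I}|\in[-1,1]$. For $\mathcal I=\{i,j\}$ it equals
$$\rho_1^2(1-P_{ij}^2)-\rho_i^2-\rho_j^2+2P_{ij}\rho_i\rho_j=-\tfrac14(1-P_{ij})^2+O(\eta).$$
So all $\sigma_j$ equal $\eta+\eta^2$, all $\gamma_j$ equal a common $\gamma=\frac9{64}(1-c)^2+O(\eta)$, and $\bar\tau=O(\eta)$.

Write $a=(a_1,s\pi)$ and suppose $\tau=G(a)-1\le1$. Then $a_1+s\le\tau\le e^{a_1+s}-1$. Each monomial of degree at least three contains two indices other than 1, so these monomials contribute $O(s^2\tau)$ in total. Hence
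$$E(a)/\gamma=s(\bar\tau-a_1)-s^2\big[(1+c)^2\Omega_\pi+O(\eta+\tau)\big].$$
If $\Lambda\ge1$, take $a_1=0$ and a maximising $\pi$. Then $E\le0$ for some $s=(1+O(\eta))\bar\tau/\Lambda$, and $\tau=s(1+O(\eta))$. This proves the first claim. If $\tau\le\bar\tau$, then $\bar\tau-a_1\ge s$, so $E/\gamma\ge s^2(1-\Lambda-O(\eta))$. This proves the second. □

**Sharpness.** *Proof of Theorem 4.1(1).* For $p=3$ we have $\Omega(R)=(1-R_{23})^2/4$, so $\Lambda\to4$ as $R_{23}\to-1$ and $c\to1$. Fix $R,c$ with $\Lambda$ close to 4, and then take $\eta$ small. Lemmas 4.1 and 3.2 give a point $a$ with $E(a)<0$ and $(G(a)-1)\gamma_j<(1/4+\epsilon)\sigma_j$ for all $j$. These strict inequalities survive appending independent components to $X$ or $Y$, and then perturbing $\Sigma$. □

**Hardness.** *Proof of Theorem 4.1(2).* In the spirit of Motzkin & Straus (1965), we encode a graph problem in a quadratic form on the simplex. Consider a graph on $n\ge2$ vertices with maximum cut size $k^*$. Deciding whether $k^*\ge k$, for a given $1\le k\le n^2$, is NP-hard (Garey et al., 1976).

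Index a matrix $H$ by pairs $(i,l)$, where $i$ is a vertex and $l\in\{0,1\}$. Its entry at $((i,l),(i',l'))$ is 1 if $ii'$ is an edge and $l\ne l'$, and 0 otherwise. Let $\epsilon=n^{-2}$ and $U=I+\epsilon H\succeq I/2$. On triples $(i,l,s)$ with $s=\pm1$, define the positive semidefinite correlation matrix
$$R^0_{ils,i'l's'}=\tfrac12[i=i']+\tfrac12ss'U_{il,i'l'} .$$
Put $x_{il}=\pi_{il+}+\pi_{il-}$, $y_{il}=\pi_{il+}-\pi_{il-}$ and $m_i=x_{i0}+x_{i1}$. Expanding the square gives
$$2\Omega_\pi=1-\tfrac34\|m\|^2+\tfrac14\|x\|^2+\tfrac14\epsilon^2x^THx-y^T(U-I/2)y .$$
Thus $y=0$ is optimal. For fixed $m$, the expression is convex in each pair $(x_{i0},x_{i1})$ separately. Some maximiser therefore puts the mass of each vertex on one side, which defines a cut. If $H_c$ is the adjacency matrix of the cut edges, then
$$2\Omega_\pi=1-\tfrac12m^TZm,\qquad Z=I-\tfrac12\epsilon^2H_c\succ0 .$$
By the Neumann series $Z^{-1}\mathbf 1$ is positive, so the minimum of $m^TZm$ on the simplex is $1/(\mathbf 1^TZ^{-1}\mathbf 1)$. The same series shows that $\mathbf 1^TZ^{-1}\mathbf 1$ equals $n$, plus $\epsilon^2$ times the cut size, plus a remainder in $[0,\epsilon^4n^3/2]$. Consequently
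$$\Omega(R^0)=\frac12-\frac1{4(n+\epsilon^2(k^*+\vartheta))}\quad\text{for some }\vartheta\in[0,1/4].$$

Let $\Omega^{(k)}\in[3/8,1/2]$ be this expression with $k-\frac12$ in place of $k^*+\vartheta$. Then $\Omega(R^0)-\Omega^{(k)}$ has modulus at least $n^{-6}/64$, and is positive exactly when $k^*\ge k$.

Set $\nu=10^{-4}n^{-6}$ and $R=(1-\nu)R^0+\nu I$, which changes $\Omega$ by at most $2\nu$. Choose a rational $c\in[0.4,0.7]$ of polynomial size within $\nu$ of $(\Omega^{(k)})^{-1/2}-1$. Then $|\Lambda-\Omega(R^0)/\Omega^{(k)}|\le10\nu$. So $|\Lambda-1|\ge n^{-6}/64$, and $\Lambda>1$ exactly when $k^*\ge k$. Take $\eta$ in (13) to be a sufficiently small fixed rational multiple of $n^{-8}$. The matrix $\Sigma$ is computable in polynomial time, and by Lemma 4.1, $\kappa_1^c<\bar\kappa$ if and only if $k^*\ge k$. □

**Exponentially many jumps.** *Proof of Theorem 4.1(3).* We make the path count in binary. Let $\epsilon=2^{-n-3}$, $\ell=8n\log(6/\epsilon^2)$ and $\delta_i=\exp(-2^i\ell)$ for $0\le i<n$. Let $X$ consist of $n$ independent pairs. The features of pair $i$ have correlation $\delta_i-1$ with each other and $(\delta_i2^{i-n-1})^{1/2}$ with $Y$. Then $\rho^TP^{-1}\rho=1-2^{-n}$, so $\Sigma\succ0$.

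Denote the blocks by $P_i,A_i$. We have $g=\sum_ig_i$ with $g_i=\log|I+P_iA_i|$, and $e^{-J}=1-2^{-n}v$, where
$$v=\sum_i2^ix_i,\qquad x_i=\tfrac12\delta_i\mathbf 1^TA_i(I+P_iA_i)^{-1}\mathbf 1 .$$
The matrix $A_i(I+P_iA_i)^{-1}$ is dominated by both $P_i^{-1}$ and $A_i$, so $0\le x_i\le\min(1,\delta_ie^{g_i})$. The choice $A_i=I/(\epsilon\delta_i)$ gives $x_i\ge1-\epsilon$ and $g_i\le2^i\ell+\ell/(8n)$. Making this choice for the non-zero binary digits of an integer $k<2^n$, and setting the other blocks to zero, gives $v\ge k-\frac18$ and $g\le(k+\frac18)\ell$.

For $\kappa\le2^n\ell$, the minimisers for all correlation matrices lie in one compact set. By uniform continuity and (P1), the following therefore holds for all $\Sigma'$ near $\Sigma$: if $(k+\frac12)\ell\le\kappa\le2^n\ell$, every minimiser for $\Sigma'$ satisfies $g\le\kappa+\ell/8$ and $v\ge k-\frac14$. Here $g,v,x_i$ are still computed from $\Sigma$.

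For such a minimiser let $\mathcal Z^\circ=\{i:x_i>\epsilon\}$ and $\mathcal Z=\{i:x_i\ge\epsilon\}$. Indices outside $\mathcal Z^\circ$ contribute at most $\frac18$ to $v$, and each $i\in\mathcal Z$ has $g_i\ge2^i\ell-\log(1/\epsilon)$. Hence, by integrality,
$$k\le\sum_{i\in\mathcal Z^\circ}2^i\le\sum_{i\in\mathcal Z}2^i\le\kappa/\ell+\tfrac14 .$$

Let $k\le2^n-3$ be odd and $\kappa/\ell\in[k+\frac12,k+\frac32]$. Both sums lie in $\{k,k+1\}$. The binary digits of $k$ are not contained in those of $k+1$, so $\mathcal Z^\circ=\mathcal Z$. No $x_i$ therefore equals $\epsilon$, and $\mathcal Z$ would be constant along any continuous path of minimisers. But the sum equals $k$ at the left end of the interval and $k+1$ at the right end. By Theorem 3.1(3), for almost every $\Sigma'$ each of these $2^{n-1}-1$ disjoint intervals contains a jump. □

## 5. Conclusion

With probability one, the global solution of sparse IB is unique and analytic outside finitely many critical values. The first of these can be located to within one bit from pairwise quantities, and above an explicit rate the problem reduces to a convex one. In between, the path can jump exponentially often, so continuously following a local optimum does not in general give the best features. We have not obtained closed forms for the intermediate pieces, and the largest possible number of pieces remains between $2^{\Omega(p)}$ and $p^{O(p)}$.
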